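# INNER ITERATION COUNTS AND JAMMING IN A BARRIER FUNCTION METHOD FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The barrier function method of Polak, Higgins and Mayne ends its inner loop by a gradient test. This paper asks whether the test can be replaced by a prescribed number $N_i$ of steps of their Armijo-Gauss-Newton routine at outer iteration $i$. All problems considered have bounded level sets.

For finite linear minimax problems, a nondecreasing schedule $\{N_i\}$ guarantees convergence if and only if it is unbounded. For semi-infinite problems no schedule does. We give one linear problem in two variables on which every schedule, however fast it grows, leads from some starting pair to a nonoptimal limit. On a second linear problem, with polynomial data, failure occurs from a set of positive measure, for every sufficiently large constant count and for some exponentially growing schedules. Counts that grow faster than the reciprocal of the current slack restore convergence for linear problems. No count determined by $i$ and the slack does so for all convex problems with continuously differentiable data.

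## KEY WORDS

Barrier function methods, method of centers, semi-infinite minimax problems, jamming, Gauss-Newton method.

## 1. INTRODUCTION

Some interior point methods for linear programming need only one Newton step for each value of their parameter [Ren.1]. The barrier function method of Polak, Higgins and Mayne [Pol.1] has instead an inner loop of unspecified length. Since the method was designed with on-line use in mind, one would like to fix this length in advance. It is observed in [Pol.1, Section 2] that one steepest descent step per outer iteration is not enough. This leaves open whether sufficiently many steps of the Armijo-Gauss-Newton routine used in [Pol.1] would be. We show that the answer separates finite problems from semi-infinite ones.

The problem is to minimize, over $x\in\mathbb R^q$,

$$\psi(x)\triangleq\max\Big\{\max_{j\le m}f^j(x),\ \max_{k\le l}\max_{t\in[0,1]}\phi^k(x,t)\Big\}.\tag{1.1}$$

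We call it *finite* if $l=0$, and *linear* if all component functions are affine in $x$. We assume throughout that $\psi$ has bounded level sets. At iteration $i$ the method chooses a level $\alpha_i$ and a point $y_i$ with *margin* $d_i\triangleq\alpha_i-\psi(y_i)>0$. We let it take $N_i$ inner steps from $y_i$. A *schedule* is a sequence $\{N_i\}$ of positive integers fixed in advance. A run *jams* if it converges to a point that does not minimize $\psi$.

The following results hold for all admissible values of the parameters of the inner routine.

1. On finite linear problems, every schedule with $N_i\to\infty$ gives convergence to the optimal value. Every bounded schedule can jam on some such problem (Theorems 3.2 and A.1).
2. There is one linear semi-infinite problem in two variables on which every schedule jams from some starting pair (Theorem 4.3).
3. On a linear semi-infinite problem with polynomial data, jamming occurs from a set of starting pairs of positive measure, provided that the counts exceed an absolute minimum, depending only on those parameters, and are eventually small relative to the sum of the earlier counts (Theorem 5.4). This allows polynomial and slow exponential growth.
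4. Counts $N_i\ge\mathcal N(d_i)$, where $d\,\mathcal N(d)\to\infty$ as $d\to0$, give convergence on all linear problems. Every rule $N_i=\mathcal N(i,d_i)$ can jam on some convex problem satisfying the hypotheses of [Pol.1] (Theorems 3.2 and A.2).

The semi-infinite failures have a simple source. A component whose slack is $d+t$ contributes only about $\log(1/d)$ to the barrier function. It can therefore be negligible in the search direction while it still cuts the step short. Short steps produce a small margin at the next iteration. This increases the weight of the other components, so the obstructing component remains negligible.

The literature on jamming includes Wolfe's example for a gradient method under constraints [Wol.1], Mascarenhas' example for long-step affine scaling [Mas.1], and the nonconvex example of Wächter and Biegler [Wac.1]. The closest semi-infinite precedent is due to Vanderbei [Van.1]. He showed that affine scaling, with any positive step, can converge to a nonoptimal point of a semi-infinite linear program. Powell [Pow.1] showed that Karmarkar's algorithm can be slow on fine discretizations. Affine scaling has no centering loop, whereas our failures survive arbitrarily many centering steps at each level. Convergent single-loop interior methods, with additional conditions on their search directions, are given in [Cur.1]. We know of no earlier result on truncating the method of [Pol.1] beyond the observation mentioned above.

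In the next section we state the algorithm, and in Section 3 we prove the positive results. Sections 4 and 5 contain the two semi-infinite linear examples. Section 6 draws conclusions, and the Appendix contains the remaining two examples.

## 2. THE TRUNCATED ALGORITHM

The following hypothesis is in force throughout. Its first part is Assumption 1 of [Pol.1].

**Assumption 1:** (i) The $f^j$ are continuously differentiable, the $\phi^k$ and $\nabla_x\phi^k$ are continuous, and each $\phi^k(x,\cdot)$ is Lipschitz, uniformly for $x$ in bounded sets. (ii) The level sets of $\psi$ are bounded. ■

For a linear problem, (i) says that the coefficients are Lipschitz in $t$. We write $\psi^*\triangleq\min\psi$.

Let $\Omega$ be the disjoint union of $m$ atoms of unit mass and $l$ copies of $[0,1]$. Denote the components by $\phi(x,\omega)$, $\omega\in\Omega$. For $\psi(x)<\alpha$, let $r(\omega)\triangleq\alpha-\phi(x,\omega)$ be the slack. The barrier function $p$ and the Gauss-Newton matrix $H$ of [Pol.1] are given by

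$$p(x,\alpha)\triangleq\int_\Omega r^{-1},\qquad W\triangleq\int_\Omega r^{-2},\qquad H\triangleq\int_\Omega r^{-3}\nabla\phi\nabla\phi^T+\sigma WI.\tag{2.1}$$

Gradients are with respect to $x$. Set

$$h\triangleq-H^{-1}\nabla p,\qquad D\triangleq-\langle\nabla p,h\rangle=\langle h,Hh\rangle .$$

An *inner step* replaces $x$ by $x+\lambda h$, where $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ such that

$$\psi(x+\lambda h)<\alpha,\qquad p(x+\lambda h,\alpha)-p(x,\alpha)\le-\theta\lambda D.\tag{2.2}$$

**Algorithm T.**

*Data:* $x_{-1},x_0$; $\sigma>0$; $\theta,\beta\in(0,1)$; $\eta_i>0$ with $\sum\eta_i<\infty$.

*Step 0:* Set $i=0$.

*Step 1:* Set $\alpha_i=\frac12(\psi(x_{i-1})+\psi(x_i))$, and add $\eta_i$ if the two values of $\psi$ are equal. Set $y_i=x_i$ if $\psi(x_i)\le\psi(x_{i-1})$, and $y_i=x_{i-1}$ otherwise.

*Step 2:* Obtain $x_{i+1}$ from $y_i$ by $N_i$ inner steps at level $\alpha_i$.

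*Step 3:* Increase $i$ by one and return to Step 1. ■

This is Algorithm 2 of [Pol.1] with its inner Algorithm A, except that a count replaces the test $\|\nabla p\|\le K$. We make four observations.

(i) Any pair $(x_0,\alpha_0)$ with $\psi(x_0)<\alpha_0$ arises from a suitable $x_{-1}$. In our examples $\psi(x_i)$ decreases strictly, so $y_i=x_i$ and the $\eta_i$ are never used.

(ii) The direction $h$ minimizes

$$Q(v)\triangleq\int_\Omega r^{-3}\big(r+\langle\nabla\phi,v\rangle\big)^2+\sigma W\|v\|^2=p+2\langle\nabla p,v\rangle+\langle v,Hv\rangle.\tag{2.3}$$

We shall use the following fact [Ben.1]. A least squares solution, with positive weights, of a linear system of full column rank is a convex combination of the solutions of its nonsingular square subsystems.

(iii) For a linear problem, let $\nu\triangleq\langle\nabla\phi,h\rangle/r$ and $U\triangleq\max_\Omega|\nu|$. If $\lambda\nu<1$ on $\Omega$, then

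$$p(x+\lambda h,\alpha)-p(x,\alpha)=-\lambda D+\int_\Omega\frac{\lambda^2\nu^2}{r(1-\lambda\nu)}.\tag{2.4}$$

Since $\int\nu^2/r\le D$, this is at most $-\lambda(1-2\lambda)D$ when $\lambda U\le\frac12$. Hence an inner step reduces $p$ by at least

$$\tfrac12\theta\beta D\min\{1-\theta,\,1/U\}.\tag{2.5}$$

(iv) Each of our examples can be started with an arbitrarily small margin, and $\|\nabla p\|$ then exceeds any given $K$ along the whole run. Keeping the gradient test as an additional exit from Step 2 therefore does not prevent the failures.

We write $n_i\triangleq N_0+\dots+N_{i-1}$, with $n_0=0$. We also fix a power $\gamma$ of $\beta$ such that

$$\gamma\le\min\{1-\beta,\,1-\theta\}/200.\tag{2.6}$$

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

## 3. PROOF OF CONVERGENCE

The next lemma gives a proportional decrease of the barrier function for finite problems, and an additive decrease in general. The additive estimate is modeled on the analysis of damped Newton steps in [Nes.1].

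**Lemma 3.1:** Suppose that the problem is linear and that $\psi^*<\alpha'<\alpha''$. There exist $c,P>0$ such that the following hold whenever $\alpha\in[\alpha',\alpha'']$ and $\psi(x)<\alpha$.

(a) If $p(x,\alpha)\le P$, then $\alpha-\psi(x)\ge c$.

(b) If $p(x,\alpha)\ge P$, an inner step reduces $p$ by at least $c$. If the problem is finite, it reduces $p$ by at least $c\,p(x,\alpha)$.

**Proof:** The points $x$ in question form a bounded set. Thus $r$ is bounded, and $r$ and $\nabla\phi$ have a common Lipschitz constant $L$ in $t$. Let $d\triangleq\min r=\alpha-\psi(x)$. Then $p\ge\int_0^{1/2}(d+Lt)^{-1}dt$, which gives (a) for any fixed $P$.

Let $x^*$ minimize $\psi$. We have

$$\langle\nabla p,x-x^*\rangle\ge(\alpha'-\psi^*)W-p,\qquad p^2\le(m+l)W.$$

Hence $\|\nabla p\|\ge cW$ when $p\ge P$ and $P$ is large. Since $\|H\|\le CW/d$, it follows that

$$D\ge c\,dW.\tag{3.1}$$

Suppose first that the problem is finite, with gradients $a_j$ and slacks $r_j$. Then $dW\ge1/d\ge p/m$. The vector $r_k^{-3}H^{-1}a_k$ is a weighted least squares solution of the fixed system

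$$\langle a_k,v\rangle=1,\qquad\langle a_j,v\rangle=0\ \ (j\ne k),\qquad v=0.$$

By observation (ii) it is bounded. The symmetry of $H$ now gives

$$|\langle a_j,H^{-1}a_k\rangle|\le C\min\{r_j,r_k\}^3\le Cr_jr_k^2.$$

As $h=-\sum_kr_k^{-2}H^{-1}a_k$, we obtain $U\le C$. By (2.5) and (3.1), the decrease is at least $cp$.

In general, for each $\omega_0\in\Omega$ put $r_0\triangleq r(\omega_0)$. There is a set of measure at least $cr_0$ on which $r\le Cr_0$ and $\|\nabla\phi-\nabla\phi(\omega_0)\|\le Lr_0$: take the atom $\omega_0$, or an interval of length $\min\{r_0,\frac12\}$ with endpoint $\omega_0$.

Choosing $\omega_0$ to minimize $r$ gives $dW\ge c$. Hence $D\ge c$ and $W\ge c$. Next choose $\omega_0$ to maximize $|\nu|$. If $U\le2L\|h\|$, then $U\le C\sqrt D$, because $\sigma W\|h\|^2\le D$. Otherwise $|\langle\nabla\phi,h\rangle|\ge Ur_0/2$ on the set above, and so $D\ge cU^2$. In both cases (2.5) is at least $c\min\{D,\sqrt D\}\ge c$. ■

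**Theorem 3.2:** Suppose that the problem is linear and satisfies Assumption 1. Algorithm T gives $\psi(x_i)\to\psi^*$, from every starting pair, in each of the following cases.

(a) The problem is finite and $N_i\to\infty$.

(b) $N_i\ge\mathcal N(d_i)$ for all $i$, where $d\,\mathcal N(d)\to\infty$ as $d\to0$.

**Proof:** We have $\psi(x_{i+1})\le\frac12(\psi(x_i)+\psi(x_{i-1}))+\eta_i$. By [Pol.1, Lemma 3.2], a sequence satisfying this inequality with summable $\eta_i\ge0$ either converges or tends to $-\infty$. Hence $\psi(x_i)$ and $\alpha_i$ have a common finite limit, and $d_i\to0$.

Suppose that the limit exceeds $\psi^*$. Then Lemma 3.1 applies for large $i$, and $p(y_i,\alpha_i)\le(m+l)/d_i$. Let $d_i^+\triangleq\alpha_i-\psi(x_{i+1})$. In case (a),

$$1/d_i^+\le p(x_{i+1},\alpha_i)\le\max\{P,\ (1-c)^{N_i}m/d_i\}.$$

In case (b), $p(x_{i+1},\alpha_i)\le P$ for large $i$, so that $d_i^+\ge c$. In either case $d_i^+\ge5d_i$ for large $i$. Since $\psi(x_i)\ge\psi(y_i)$, it follows that $\psi(x_i)-\psi(x_{i+1})\ge4d_i$. Therefore $d_{i+1}\ge2d_i$, which contradicts $d_i\to0$. ■

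## 4. JAMMING UNDER EVERY SCHEDULE

Both semi-infinite linear examples have $x=(u,z)\in\mathbb R^2$ and

$$\psi(u,z)=\max\Big\{-u-1,\ \max_{t\in[0,1]}[u+tz-b(t)],\ \max_{t\in[0,1]}[u-z-t]\Big\},\tag{4.1}$$

where $b\ge0$ is Lipschitz and $b(0)=0$. We call the three components $f,\phi^1,\phi^2$. Assumption 1 holds, and $\psi^*=-\frac12$. For $u\ge-\frac12$ and $z\ge0$,

$$\psi(u,z)=u+\chi(z),\qquad\chi(z)\triangleq\max_{t\in[0,1]}[tz-b(t)].$$

We describe a point and a level by the *state* $(u,s,z)$, where $s\triangleq\alpha-u$. The three slacks are $1+2u+s$, $s-tz+b(t)$ and $s+z+t$. If an outer iteration goes from $(u,z)$ to $(u',z')$ in this region and strictly decreases $\psi$, then the next one starts with

$$s'=\tfrac12\big(u-u'+\chi(z)+\chi(z')\big).\tag{4.2}$$

**Problem LAC:** This is (4.1) with

$$b(t)\triangleq t^3+\operatorname{dist}(t,E),\qquad E\triangleq\{0\}\cup\bigcup_{k\ge1}[t_k,2t_k],\qquad t_k\triangleq2^{-k^2}.\quad ■$$

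Each outer iteration of the run that we construct is governed by one interval $[t_k,2t_k]$. Writing $\tau=t_k$, we use the scaling

$$t=\tau T,\qquad s=\tau^3S,\qquad z=\tau^2Z,\qquad h=-(\tau^3A,\ \tau^2B).$$

Let $\varepsilon_k\triangleq t_{k+1}/t_k$, which tends to zero. Suppose that $0\le Z\le\frac14$. Then $TZ-T^3\le0$ for $T\ge\frac12$, while $\operatorname{dist}(T,E/\tau)\ge T-2\varepsilon_k$ for $T\le\frac12$. Hence

$$0\le\chi(\tau^2Z)\le\varepsilon_k\tau^3.\tag{4.3}$$

**Lemma 4.1:** Let $N\ge1$. For all large $k$, the following hold whenever $|u|\le\frac13$, $\frac12\le S\le19$ and $\gamma^N\le Z\le\frac14$.

(a) $S-17\le A\le S-\frac32$ and $2\le B\le13$.

(b) Any $\lambda\in[\gamma^N,\gamma]$ with $S+\lambda A\in[\frac12,19]$ and $Z-\lambda B\ge0$ satisfies (2.2).

**Proof:** The slack of $\phi^1$ is $\tau^3R$, where

$$R=R_\infty+\tau^{-2}\operatorname{dist}(T,E/\tau),\qquad R_\infty\triangleq S-TZ+T^3\ge\tfrac14(1+T^3).$$

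Regard $\tau^2Q$ as a quadratic polynomial in $(A,B)$. The contribution of $\phi^1$ to the integral in (2.3) becomes $\int_0^{1/\tau}R^{-3}(R-A-BT)^2dT$. We have $R=R_\infty$ on $[1,2]$, and $R\to\infty$ at every other $T>0$, uniformly in $S$ and $Z$.

The slack of $\phi^2$ is at least $\gamma^N\tau^2+t$. Thus $\phi^2$ and $f$ contribute $O(\tau^2\log(1/\tau))$ to each coefficient. Since $W=O(\tau^{-5})$, the term containing $\sigma$ contributes $O(\tau)$. By dominated convergence, the coefficients of $\tau^2Q$ converge uniformly to those of

$$Q_\infty(A,B)\triangleq\int_1^2R_\infty^{-3}(R_\infty-A-BT)^2dT.$$

The constant coefficient $\tau^2p$ converges to $p_\infty\triangleq\int_1^2R_\infty^{-1}dT$ uniformly even for $0\le Z\le\frac14$, because the slack of $\phi^2$ is then still at least $\frac12\tau^3+t$.

The polynomial $Q_\infty$ is uniformly strongly convex. Hence $(A,B)$ converges uniformly to its minimizer $(A_\infty,B_\infty)$. By observation (ii), applied to Riemann sums, the line $A_\infty+B_\infty T$ lies in the closed convex hull of the chord lines of $R_\infty$ on $[1,2]$. The chord of $T^3$ through $T_1,T_2$ has slope $T_1^2+T_1T_2+T_2^2\in[3,12]$ and intercept $-T_1T_2(T_1+T_2)\in[-16,-2]$. Therefore $A_\infty-S\in[-16,-2]$ and $B_\infty+Z\in[3,12]$, which proves (a).

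Next, $\tau^2D$ converges uniformly to $D_\infty\triangleq\int_1^2R_\infty^{-3}(A_\infty+B_\infty T)^2dT$. This is bounded away from zero, since $B_\infty\ge2$. Also $|A_\infty+B_\infty T|/R_\infty\le44$. The calculation (2.4) shows that a step $\lambda\le\gamma$ in the limiting direction changes $p_\infty$ by at most $-\lambda(1-2\gamma)D_\infty$. Since $1-2\gamma>\theta$ and $\lambda\ge\gamma^N$, uniform convergence gives the second inequality in (2.2). All slacks at the new point are positive, so (b) follows. ■

Define the boxes $\mathcal B_k\triangleq[t_k^3,18t_k^3]\times[0,t_k^2/4]$ in the $(s,z)$ plane. Given $N$, $k$ and a state $(u_0,\tau^3S_0,\tau^2Z_0)$, consider the recursion

$$u_j=u_{j-1}-\gamma^j\tau^3A_j,\qquad S_j=S_{j-1}+\gamma^jA_j,\qquad Z_j=Z_{j-1}-\gamma^jB_j,\tag{4.4}$$

for $j=1,\dots,N$. Here $A_j,B_j$ are the values of $A,B$ at $(u_{j-1},S_{j-1},\max\{Z_{j-1},\gamma^N\})$. The step sizes are prescribed, so this recursion is continuous in its initial state. For a target state $(u',s',z')$, consider the equations

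$$u_N=u',\qquad S_N-S_0=\frac{2s'-\chi(\tau^2Z_0)-\chi(z')}{\tau^3},\qquad Z_N=\frac{z'}{\tau^2}.\tag{4.5}$$

**Lemma 4.2:** For each $N$ there is $k(N)$ with the following property. Let $k'>k\ge k(N)$, $|u'|\le\frac14$ and $(s',z')\in\mathcal B_{k'}$. Then (4.5) has a solution in the box

$$|u_0-u'|\le\tau^3,\qquad1\le S_0\le18,\qquad0\le Z_0\le\tfrac14.$$

From every such solution, an iteration of Algorithm T with $N$ inner steps strictly decreases $\psi$ and leads to the state $(u',s',z')$.

**Proof:** By Lemma 4.1(a) and (2.6), induction gives $|S_j-S_0|\le\frac1{10}$, $|u_j-u_0|\le\frac1{10}\tau^3$ and $0\le Z_0-Z_j\le\frac1{10}$ throughout the box. In particular the recursion is well defined. On the faces of the box:

- $u_N-u'$ has the sign of $u_0-u'$ when $|u_0-u'|=\tau^3$;
- $S_N-S_0\le-0.4\gamma$ when $S_0=1$, and $S_N-S_0\ge0.9\gamma$ when $S_0=18$;
- $Z_N\le-2\gamma$ when $Z_0=0$, and $Z_N\ge\frac18$ when $Z_0=\frac14$.

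By (4.3), the last two right-hand sides in (4.5) tend to zero uniformly as $k\to\infty$. For large $k$, each residual in (4.5) thus has opposite signs on the corresponding pair of opposite faces. The Poincaré-Miranda theorem gives a solution.

Now take any solution in the box. Since $Z_N\ge0$, we have $Z_{j-1}\ge2\gamma^N$ for $j\le N$. Hence (4.4) uses the true directions $h$. By Lemma 4.1(b), the step size $\gamma^j$ satisfies (2.2) at step $j$.

It remains to exclude larger step sizes. For large $k$ we have $Z_N\le\gamma^{N+1}$, and so $Z_j\le15\gamma^{j+1}$. At step $j$, a trial size $\lambda\in[\gamma^j/\beta,1]$ gives a point with $S\le37$ and

$$Z=Z_j-(\lambda-\gamma^j)B_j\le15\gamma^{j+1}-2(1-\beta)\gamma^j\le-(1-\beta)\gamma^N.$$

At this point the slack of $\phi^2$ at $t=0$ is at most $37\tau^3-(1-\beta)\gamma^N\tau^2$, which is negative for large $k$. Thus (4.4) consists of true inner steps.

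Finally, (4.5) gives $\frac12(\psi(u_0,\tau^2Z_0)+\psi(u',z'))=u'+s'$. By (4.3) at scale $k'$ we have $\chi(z')<s'$, so this average exceeds $\psi(u',z')$. Hence $\psi$ decreases strictly, and the next level is $u'+s'$. ■

**Theorem 4.3:** For every schedule $\{N_i\}$ and all $\sigma>0$ and $\theta,\beta\in(0,1)$, there is a starting pair from which Algorithm T jams on Problem LAC. Along this run $\psi(x_i)\ge\psi^*+\frac14$ for all $i$.

**Proof:** Choose $k_0<k_1<\cdots$ with $k_i\ge k(N_i)$. Given an integer $I$, start with the state $(0,t_{k_I}^3,0)$ and apply Lemma 4.2 backward, for $i=I-1,\dots,0$. Since $\sum_kt_k^3<\frac14$, every state obtained has $|u|\le\frac14$. The $i$-th state has $(s,z)\in\mathcal B_{k_i}$.

Let $I\to\infty$ and extract a diagonal subsequence. The boxes are compact and the equations (4.5) are continuous. We therefore obtain an infinite sequence of states in which each consecutive pair satisfies (4.5) and the box constraints of Lemma 4.2. By the second assertion of that lemma and observation (i), this sequence is a run of Algorithm T. Its $u$-increments are summable and its $z$-coordinates tend to zero. Hence it converges, and $\psi\ge u\ge-\frac14$ throughout. ■

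## 5. JAMMING ON A SET OF POSITIVE MEASURE

The starting pairs in Theorem 4.3 are finely tuned. For a wide range of schedules, neither this tuning nor the special function $b$ is needed.

**Problem QUAD:** This is (4.1) with $b(t)\triangleq t^2$. ■

Here $\chi(z)=z^2/4$ for $0\le z\le2$. For a small $\delta>0$, define

$$\mathcal G\triangleq\{(u,s,z):\ |u|\le\tfrac14,\ s>0,\ s^{2/3}\le z\le\delta\sqrt s\,\}.$$

On $\mathcal G$ we have $\psi<\alpha$, $s\le\delta^6$ and $s/z\le\delta^2$. We now write $h=-(sA,\sqrt s\,B)$. In this section, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\sigma,\theta,\beta$.

**Lemma 5.1:** There are constants $\bar A,\bar B>0$ such that the following hold on $\mathcal G$ for small $\delta$.

(a) The functions $A-\bar A$ and $B-\bar B$, and their first derivatives with respect to $u$, $\log s$ and $\log z$, are $O(\delta)$.

(b) An inner step has $\lambda=O(\delta)$, and its displacement $\ell\triangleq\lambda\sqrt s\,B$ satisfies

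$$\beta(1-\delta)z\le\ell\le(1+\delta)z,\qquad z-\ell>-2s.\tag{5.1}$$

**Proof:** Put $t=\sqrt s\,T$, $R\triangleq1-(z/\sqrt s)T+T^2$ and $I_k\triangleq\int_0^1(s+z+t)^{-k}dt$. Omitting terms independent of $(A,B)$, and terms from $f$ with coefficients $O(s^{3/2})$, we find that $\sqrt s\,Q$ equals

$$\int_0^{1/\sqrt s}\frac{(R-A-BT)^2}{R^3}dT+\sigma s^{3/2}W(sA^2+B^2)+2sI_2(B-\sqrt sA)+s^{3/2}I_3(B-\sqrt sA)^2.$$

On $\mathcal G$ we have $z/\sqrt s\le\delta$, $sI_2\le s/z\le\delta^2$ and $s^{3/2}I_3\le s^{3/2}/z^2\le\delta$. The derivatives of these three quantities with respect to $\log s$ and $\log z$ are also $O(\delta)$. Moreover,

$$s^{3/2}W=\int_0^{1/\sqrt s}R^{-2}dT+s^{3/2}I_2+s^{3/2}(1+2u+s)^{-2}.$$

Extending the integrals to infinity changes the nonconstant coefficients and their derivatives by $O(s)$. Hence, up to errors which are $O(\delta)$ together with their first derivatives, the equations for $(A,B)$ are

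$$\begin{pmatrix}3\pi/16&1/4\\1/4&\pi/16+\sigma\pi/4\end{pmatrix}\begin{pmatrix}A\\B\end{pmatrix}=\begin{pmatrix}\pi/4\\1/2\end{pmatrix}.$$

The matrix is positive definite. The numerators in Cramer's rule are $\pi^2/64+\sigma\pi^2/16-1/8$ and $\pi/32$, both positive. This proves (a), and shows that $D\ge c/\sqrt s$.

Feasibility for $\phi^2$ requires $\ell<z+s(1+\lambda A)$. This gives $\ell\le(1+\delta)z$, then $\lambda=O(\delta)$, and then $z-\ell>-2s$.

Now consider any trial step with $\ell\le(1-\delta)z$. In the integral in (2.4), $f$ and $\phi^1$ contribute at most $2\lambda^2D$, since $\nu\le\frac12$ for these components. For $\phi^2$ we have $0\le\lambda\nu\le\ell/r\le1-\delta$. Its contribution is therefore at most $\ell I_2/\delta\le\ell/(\delta z)$. Since $\lambda D\ge c\ell/s$ and $s/z\le\delta^2$, the whole integral is $O(\delta)\lambda D$. Such a trial step thus satisfies (2.2).

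The accepted step size $\lambda$ is less than one, so $\lambda/\beta$ was rejected. This gives the lower bound in (5.1). ■

Fix $|u_0|\le\frac18$ and $s_0=e^{-\kappa}$ with $\kappa$ large. Let $z_0$ range over $I\triangleq[\frac12\delta\sqrt{s_0},\ \delta\sqrt{s_0}]$. Number all inner steps consecutively from zero. Let $(u_n,z_n)$ be the point produced by the first $n$ steps, and let $s_n\triangleq\alpha_i-u_n$ for $n_i\le n<n_{i+1}$. Set

$$\varepsilon\triangleq\beta/48,\qquad\rho_i\triangleq e^{-\varepsilon(n_i+\kappa)}.$$

We say that $z_0$ is *alive at $n$* if $z_k\ge\rho_iz_{n_i}$ for all $i,k$ with $n_i<k\le\min\{n,n_{i+1}\}$.

**Lemma 5.2:** For each small $\delta$ there is $N_*$ such that the following holds for all large $\kappa$. If every $N_i\ge N_*$ and $z_0$ is alive at $n$, then the states with indices $0,\dots,n$ lie in $\mathcal G$, and $u$, $z$ and $\psi$ decrease strictly along them.

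**Proof:** The initial state lies in $\mathcal G$ for large $\kappa$. Suppose inductively that the states before $n$ do, and let $n_i<n\le n_{i+1}$. By Lemma 5.1, $u$ decreases and $0<z_{k+1}\le(1-\beta/2)z_k$ for $k<n$. Also $u_0-u_n\le C\sum_{k<n}\ell_k\le Cz_0\le\frac18$. Hence $|u_n|\le\frac14$, $\psi$ decreases, and

$$\log(1/z_n)\ge\tfrac12(\kappa+\beta n)\ge24\varepsilon(n+\kappa).\tag{5.2}$$

Within an outer iteration, $s_{k+1}=s_k(1+\lambda_kA_k)$. Since $\sum\lambda_k\le Cz_{n_i}/\sqrt{s_{n_i}}$, the variable $s$ increases by a total factor $1+O(\delta)$. If $n=n_{i+1}$, then (4.2) gives

$$s_n=\tfrac12\sum_{k=n_i}^{n-1}\lambda_ks_kA_k+\tfrac18(z_{n_i}^2+z_n^2).\tag{5.3}$$

By (5.1), both $s_n$ and the first term on the right lie between constant multiples of $z_{n_i}\sqrt{s_{n_i}}$.

Let $g_n\triangleq\log(\sqrt{s_n}/z_n)$. It remains to show that $\log(1/\delta)\le g_n\le\frac14\log(1/z_n)$. The preceding estimates give

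$$g_n=\begin{cases}g_{n_i}+\log(z_{n_i}/z_n)+O(\delta),&n<n_{i+1},\\[2pt] \frac12g_{n_i}+\log(z_{n_i}/z_n)+O(1),&n=n_{i+1}.\end{cases}\tag{5.4}$$

Within an outer iteration $g$ increases. At its end, $\log(z_{n_i}/z_n)\ge\beta N_*/2$. So the lower bound holds if $N_*$ is large.

Since $z_0$ is alive, $\log(z_{n_i}/z_n)\le\varepsilon(n_i+\kappa)$, and likewise in earlier iterations. Iterating (5.4), we obtain

$$g_n\le3\varepsilon(n+\kappa)+\log(2/\delta)+C.$$

Together with (5.2), this gives the upper bound for large $\kappa$. ■

**Lemma 5.3:** In the setting of Lemma 5.2, let $z_0,z_0'\in I$ be alive at $n$ and have the same step sizes $\lambda_0,\dots,\lambda_{n-1}$. Then $|\log(s_n/s_n')|\le\sqrt\delta$. If they also have the same $\lambda_n$, then

$$|z_{n+1}-z_{n+1}'|\ge e^{-C\sqrt\delta\,(n+1)}|z_0-z_0'|.\tag{5.5}$$

**Proof:** For $k\le n$, define

$$\Gamma_k\triangleq\frac{|z_k-z_k'|}{\max\{z_k,z_k'\}}\le1,\qquad\Lambda_k\triangleq\max\{|\log(s_k/s_k')|,\ |u_k-u_k'|\}.$$

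We prove by induction that $\Lambda_k\le\sqrt\delta\,\Gamma_k$. This holds for $k=0$. Suppose that it holds for all $j\le k$.

The set $\mathcal G$ is convex in $(u,\log s,\log z)$, and $\min\{1,|\log(z_j/z_j')|\}\le2\Gamma_j$. Lemma 5.1(a) therefore gives

$$|\log(A_j/A_j')|+|\log(B_j/B_j')|\le C\delta\Gamma_j.\tag{5.6}$$

When $\lambda_j=\lambda_j'$, it follows that $|\log(\ell_j/\ell_j')|\le C\sqrt\delta\,\Gamma_j$. By (5.1), $|\ell_j-\ell_j'|\le C\sqrt\delta\,|z_j-z_j'|$, and so

$$|z_{j+1}-z_{j+1}'|\ge(1-C\sqrt\delta)|z_j-z_j'|.\tag{5.7}$$

Let $k<n$. Each step multiplies both $z$-coordinates by at most $1-\beta/2$. Thus (5.7) gives $\Gamma_{j+1}\ge(1+\beta/4)\Gamma_j$ for $j\le k$, if $\delta$ is small. We claim that

$$\Lambda_{k+1}\le\max_{j\le k}\Lambda_j+C\delta\Gamma_{k+1}.\tag{5.8}$$

For $u_{k+1}=u_k-\lambda_ks_kA_k$, and for $s_{k+1}$ within an outer iteration, this follows directly from (5.6) and $\lambda_k=O(\delta)$.

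At a change of level, write (5.3) as $s_{k+1}=X+Y$. Termwise comparison gives $|\log(X/X')|\le\max_{j\le k}\Lambda_j+C\delta\Gamma_k$. Since $z_{n_i}^2\le C\delta X$, and similarly for the second run, we also have

$$|Y-Y'|\le\tfrac12\max\{z_{n_i},z_{n_i}'\}^2\,\Gamma_{k+1}\le C\delta\,\Gamma_{k+1}\min\{X,X'\}.$$

This proves (5.8). Consequently

$$\Lambda_{k+1}\le\Big(\frac{\sqrt\delta}{1+\beta/4}+C\delta\Big)\Gamma_{k+1}\le\sqrt\delta\,\Gamma_{k+1}$$

for small $\delta$, which completes the induction. Multiplying the inequalities (5.7) gives (5.5). ■

The counting argument in the next proof is in the spirit of the growth lemmas for piecewise expanding dynamics (see, e.g., [Che.1]).

**Theorem 5.4:** There are $N_*$ and $\mu>0$, depending only on $\sigma,\theta,\beta$, with the following property. If a schedule satisfies

$$N_i\ge N_*\ \text{ for all } i,\qquad\limsup_{i\to\infty}\frac{N_i}{N_0+\dots+N_{i-1}}<\mu,\tag{5.9}$$

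then Algorithm T jams on Problem QUAD from a set of pairs $(x_{-1},x_0)$ of positive Lebesgue measure in $\mathbb R^4$.

**Proof:** A *cell* of order $n\ge1$ is a nonempty set consisting of all $z_0\in I$ that are alive at $n-1$ and have given step sizes $\lambda_0,\dots,\lambda_{n-1}$. The cell of order zero is $I$. For a cell $J$ of order $n$, put $w(J)\triangleq\sup_J|z_n|$. Its *children* are the cells of order $n+1$ that it contains.

By Lemmas 5.1 and 5.3, there is a number $a$ such that $\sqrt{s_n}B_n=a(1+O(\sqrt\delta))$ at all points of $J$ that are alive at $n$. Put $a_k\triangleq\beta^ka$. If $J'$ is the child with $\lambda_n=\beta^k$, then (5.1) gives $a_k\le2w(J)$ and

$$w(J')\le\big(\min\{w(J),a_{k-1}\}-a_k\big)_++C\sqrt\delta\,a_k.$$

The first term on the right is the length of $[a_k,a_{k-1}]\cap[0,w(J)]$, and the right side is at most $Ca_k$. Summing over the children, we get

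$$\sum_{J'}w(J')\le(1+C\sqrt\delta)\,w(J),\qquad\sum_{J'}\sqrt{w(J')}\le C\sqrt{w(J)}.\tag{5.10}$$

Let $n_i<n\le n_{i+1}$. Let $J'$ now be a cell of order $n$, contained in the cell $J$ of order $n_i$. At a point of $J'$ which is not alive at $n$, we have $-2s_{n-1}<z_n<\rho_iz_{n_i}$. By the definition of $\mathcal G$ and (5.2),

$$s_{n-1}\le2s_{n_i}\le2z_{n_i}^{3/2}\le2\rho_iz_{n_i}.$$

Hence $|z_n|\le\min\{4\rho_iw(J),w(J')\}$ at such points. By (5.5), they form a set of diameter at most

$$4e^{C\sqrt\delta\,n}\sqrt{\rho_i\,w(J)\,w(J')}.$$

Sum over $J'\subset J$ by the second inequality in (5.10), then over $J$ by the first, and finally over $n$. Since $w(I)=2|I|$, the points which cease to be alive during iteration $i$ have measure at most

$$|I|\exp\big(C_1\sqrt\delta\,n_i+C_1N_i-\tfrac12\varepsilon(n_i+\kappa)\big),\tag{5.11}$$

where $C_1$ depends only on $\sigma,\theta,\beta$.

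Fix $\delta$ small enough for the lemmas and such that $C_1\sqrt\delta\le\varepsilon/8$. Take $N_*$ from Lemma 5.2, and set $\mu\triangleq\varepsilon/(8C_1)$. By (5.9), there is $M$ such that $N_i\le M+\mu n_i$ for all $i$. Then (5.11) is at most $|I|\exp(C_1M-\varepsilon\kappa/2-\varepsilon n_i/4)$. The sum over $i$ is less than $|I|/2$ for all large $\kappa$.

Thus, for all $|u_0|\le\frac14\cdot\frac12$ and all small $s_0$, at least half of $I$ is alive at every $n$. By Lemma 5.2, these runs converge to points $(\hat u,0)$ with $\hat u\ge-\frac14>\psi^*$. The set of such initial states is Borel, so it has positive measure by Fubini's theorem.

Finally, write $x_{-1}=(u_{-1},z_{-1})$ with $0<z_{-1}<\frac12$. Then $s_0=\frac12(u_{-1}-u_0)+\frac18(z_{-1}^2+z_0^2)$. The change of variables from $(x_{-1},x_0)$ to $(z_{-1},u_0,s_0,z_0)$ has constant nonzero Jacobian, and the result follows. ■

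Condition (5.9) holds for every constant count $N\ge N_*$, for $N_i=N_*(i+1)^k$ with any positive integer $k$, and for $N_i=\lceil N_*a^i\rceil$ with $1<a<1+\mu$. By Theorem 3.2, the last two schedules succeed from every starting pair once $[0,1]$ is replaced in Problem QUAD by any finite grid containing its endpoints. Their failure therefore belongs to the semi-infinite problem alone.

## 6. CONCLUSION

For the level rule and inner routine of [Pol.1], a nondecreasing schedule can replace the gradient test on all finite linear problems exactly when it is unbounded. No schedule can replace it on linear semi-infinite problems. Under the full hypotheses of [Pol.1], even a count computed from the iteration number and the margin is insufficient.

These results assume exact integrals and the backtracking rule (2.2). They do not address exact line searches or other level rules. The set of starting pairs in Theorem 5.4 has positive measure, but it may be very small. We also do not know the least growth of $\mathcal N(d)$ for which Theorem 3.2(b) remains valid.

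## 7. APPENDIX: TWO FURTHER EXAMPLES

In both examples we prescribe the step sizes first and then arrange that backtracking selects them. The device of fitting a problem to prescribed iterates is a familiar one (see, e.g., [Mas.2]).

**Theorem A.1:** For each $\bar N$ there is $M$ such that, for every schedule with $N_i\le\bar N$, Algorithm T jams from some starting pair on the finite linear problem

$$\psi(x)=\max\{x^1,\ x^2,\ M(x^1-2x^2),\ -x^1-x^2-1\},\qquad x=(x^1,x^2).$$

**Proof:** The level sets are bounded. The origin is not optimal, because $\psi(-0.3,-0.1)<0=\psi(0)$.

Number the inner steps consecutively. If step $n$ is the $j$-th step of iteration $i$, prescribe $\lambda_n\triangleq\gamma^{\bar N+j}$. Put $\bar\lambda\triangleq\gamma^{\bar N+1}$ and $V\triangleq[\frac56,\frac65]^2$. Fix $0<\alpha_0\le1/M$. For arbitrary sequences $v_n\in V$ and $\rho_i\in[\bar\lambda/3,\bar\lambda]$, define

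$$\alpha_{i+1}\triangleq\rho_i\alpha_i,\qquad\ell_n\triangleq\lambda_n\alpha_i,\qquad w_n\triangleq\sum_{k\ge n}\ell_kv_k.$$

Then $\bar\lambda/3\le\ell_{n+1}/\ell_n\le\gamma$. At $x=w_n$ and at $x=w_{n+1}$, the coordinates of $X\triangleq x/\alpha_i$ lie in $[c,2\gamma]$, with $c$ independent of $M$. Also $x^1\le\frac32x^2$. The third slack is therefore at least $cM\alpha_i/2$. It follows from (2.3) that, with errors $O(1/M)$ at these points,

$$-h/\alpha_i=(1,1)-X,\qquad\alpha_ip=\alpha_iD=(1-X^1)^{-1}+(1-X^2)^{-1}.\tag{A.1}$$

For large $M$, the map

$$v_n\mapsto-\frac{h(w_n,\alpha_i)}{\alpha_i},\qquad\rho_i\mapsto\frac{\psi(w_{n_i})+\psi(w_{n_{i+1}})}{2\alpha_i}$$

thus sends our compact convex set of sequences into itself. It is continuous in the product topology, so it has a fixed point by the Schauder-Tychonoff theorem. At the fixed point, $w_{n+1}=w_n+\lambda_nh$, the values $\psi(w_n)$ decrease strictly, and the levels obey Step 1.

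By (A.1), step $n$ changes $\alpha_ip$ by $-\lambda_n(1+\lambda_n)^{-1}\alpha_iD+O(1/M)$. Since $\gamma^{2\bar N}\le\lambda_n\le\gamma$, it satisfies (2.2) for large $M$. A trial size $\lambda\ge\lambda_n/\beta$ gives the point $w_{n+1}-(\lambda-\lambda_n)\alpha_iv_n$. There the third function is at least

$$M\ell_n\big(\tfrac7{15}(1-\beta)-3\gamma\big)\ge\tfrac13M(1-\beta)\gamma^{2\bar N}\alpha_i,$$

which exceeds $\alpha_i$ for large $M$. Hence $x_i=w_{n_i}$ is a run of Algorithm T, and it converges to the origin. ■

**Theorem A.2:** Let $\mathcal N(i,d)$ be any function with positive integer values. There is a convex, continuously differentiable $G:\mathbb R\to\mathbb R$ such that

$$\psi(u,z)=\max\Big\{-u-1,\ \max_{t\in[0,1]}[u+t(z-1)+G(z)]\Big\}$$

satisfies Assumption 1, and Algorithm T with $N_i=\mathcal N(i,d_i)$ jams from some starting pair.

**Proof:** First take $G=0$, $|u|\le\frac14$ and $|z|\le\frac12$. Then $\psi=u$. With $s\triangleq\alpha-u$ and $a\triangleq1-z$, the slack of the second component is $s+at$. Put $L\triangleq\log(1/s)$. As $s\to0$, uniformly in $u$ and $z$,

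$$\nabla p=\Big(\frac1{as},\ \frac L{a^2}\Big)+O(1),\qquad H_{11}\sim\frac1{2as^2},\qquad H_{12}=O(1/s),\qquad H_{22}\sim\frac\sigma{as}.$$

Hence $h^1\sim-2s$, $h^2\sim-sL/(a\sigma)$ and $D=O(1)$. With $W_1\triangleq\int_0^1(s+at)^{-2}dt$, it follows that

$$\varepsilon\triangleq D/(W_1|h^2|)\to0\quad\text{as }s\to0.$$

Start at the origin with a small $s_0$. Follow Algorithm T with the given counts, except that each $\lambda_n$ is chosen to be a power of $\beta$ so small that (2.2) holds, $\lambda_n\le2^{-n}/20$, and $\ell_n\triangleq\lambda_n|h_n^2|\le\gamma\ell_{n-1}$ for $n\ge1$.

In each outer iteration $s$ grows by a factor less than two, so $d_{i+1}\le d_i/2$. Hence $\varepsilon_n\to0$. The points stay near the origin and converge to some $(\hat u,\hat z)$, with $z_n>\hat z$ for all $n$.

Let $c_0\triangleq1-\beta/(1-\gamma)>0$. Choose a continuous nondecreasing $g$ on $[0,\infty)$ with $g(0)=0$ and $g(c_0\ell_n/2)=(2/c_0)\sup_{k\ge n}\varepsilon_k$. Define

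$$G(z)\triangleq\int_0^{(\hat z-z)_+}g(y)\,dy.$$

This function is convex and continuously differentiable, and Assumption 1 holds. It vanishes near every $z_n$, so the directions and the prescribed steps are unaffected.

At step $n$, a trial size $\lambda\ge\lambda_n/\beta$ gives a point with $y\triangleq\hat z-z\ge c_0\lambda|h_n^2|\ge c_0\ell_n$. There

$$G(z)\ge\tfrac12y\,g(y/2)\ge\varepsilon_n\lambda|h_n^2|=\lambda D/W_1.$$

If this point is feasible, the convexity of $r\mapsto1/r$ shows that $p$ has changed by at least $-\lambda D+G(z)W_1\ge0$. In any case (2.2) fails. The prescribed sequence is therefore a run of Algorithm T. Its limit has value $\hat u\ge-\frac14$, whereas $\psi^*=-\frac12$. ■

## 8. REFERENCES

[Ben.1] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations", *Linear Algebra and its Applications*, Vol. 139, pp. 165-170 (1990).

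[Che.1] N. Chernov, "Decay of correlations and dispersing billiards", *Journal of Statistical Physics*, Vol. 94, pp. 513-556 (1999).

[Cur.1] F. E. Curtis, X. Jiang and Q. Wang, "Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization", arXiv:2408.16186 (2024).

[Mas.1] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999", *SIAM Journal on Optimization*, Vol. 7, pp. 34-46 (1997).

[Mas.2] W. F. Mascarenhas, "On the divergence of line search methods", *Computational and Applied Mathematics*, Vol. 26, pp. 129-169 (2007).

[Nes.1] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[Pol.1] E. Polak, J. E. Higgins and D. Q. Mayne, "A barrier function method for minimax problems", Memorandum UCB/ERL M88/64, University of California, Berkeley (1988, revised 1989); *Mathematical Programming*, Vol. 54, pp. 155-176 (1992). Numbered references are to the memorandum.

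[Pow.1] M. J. D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming", *Mathematical Programming*, Vol. 62, pp. 153-197 (1993).

[Ren.1] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming", *Mathematical Programming*, Vol. 40, pp. 59-93 (1988).

[Van.1] R. J. Vanderbei, "Affine-scaling trajectories associated with a semi-infinite linear program", *Mathematics of Operations Research*, Vol. 20, pp. 163-174 (1995).

[Wac.1] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming", *Mathematical Programming*, Vol. 88, pp. 565-574 (2000).

[Wol.1] P. Wolfe, "On the convergence of gradient methods under constraint", *IBM Journal of Research and Development*, Vol. 16, pp. 407-411 (1972).
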